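\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Mean-Field Stationary Distribution of Distributed Join-the-Idle-Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed Join-the-Idle-Queue (JIQ) lets many schedulers find idle servers without probing. For Poisson arrivals and exponential service, Wang, Feng and Cheng expressed the stationary distribution of its mean-field model through the unique root of a series equation. We give a short proof of their theorem for every load below one and every ratio of servers to schedulers. One summation by parts makes each term of the series increasing, which replaces their use of Gamma functions, differentiation and a sign analysis. The same identity handles the variant JIQ-Po$d$. Like the original theorem, our results concern the mean-field model; we do not prove that finite systems converge to it.
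\end{abstract}

\section{Introduction}

\subsection{Motivation}

A large server farm must place each task quickly, and no scheduler can afford to watch every server. Under distributed Join-the-Idle-Queue (JIQ) \cite{Lu11}, a server that runs out of work adds itself to a list, called an I-queue, at one scheduler. If the lists are kept up to date, a task can be made to wait only when its scheduler's list is empty. Delay is therefore governed by the fraction $\hat p_0$ of empty I-queues.

Wang, Feng and Cheng \cite[Theorem~2]{WFC} made this precise in the mean-field model. They wrote the whole stationary distribution in terms of $\hat p_0$, and showed that $\hat p_0$ is the only solution in $(0,1)$ of an equation $f(p)=1$.

The difficulty is that $f$ is an infinite series whose terms need not be monotone. The proof in \cite{WFC} expresses $f$ through incomplete Gamma functions and applies Leibniz's integral rule to obtain differentiability. It then shows that the derivatives of successive terms change sign at most once, and combines this with a differentiated moment identity to conclude that $f'>0$. We show that these steps can all be avoided.

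\subsection{Contributions}

Our first contribution is the identity
\[
f(p)=\sum_{k\ge1}(a_{k-1}-a_k)\bigl(1-t_k(p)\bigr),
\]
where $a_k$ is a sequence of constants decreasing to zero and $t_k(p)$ is a product of decreasing factors in $(0,1]$. Both monotonicity and continuity can be read off from it. This proves the theorem of \cite{WFC}, in the same mean-field setting and for the same parameters, without derivatives or special functions.

As a second contribution, we check directly that the nonlinear balance equations have no other solution, so that no stability theorem for the finite system is needed. We also treat the mean-field model of JIQ-Po$d$ by a change of parameters.

\subsection{Related Work}

Lu \emph{et al.} \cite{Lu11} introduced JIQ and analyzed it approximately. Mitzenmacher \cite{Mit16} derived fluid equations for the version in which a listed server may be busy. Stolyar \cite{Sto15,Sto17} proved that waiting vanishes in the limit when the number of schedulers is fixed. Here that number is proportional to the number of servers.

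The Power-of-$d$-Choices (Po$d$) algorithm was analyzed in \cite{VDK96,Mit01}, and we use the tail recursion familiar from that analysis. Combinations of Po$d$ with lists of idle servers are studied in \cite{WFC,Lu18,HV20}.

The closest work is \cite{WFC}, whose arXiv version contains the only earlier proof known to us. The model, the transition rates, the formulas and the idea of verifying local balance all come from that paper. So does the moment identity \eqref{eq:mass}, which we rederive. Our identity \eqref{eq:tele} is an instance of Euler's telescoping lemma, surveyed by Bhatnagar \cite{Bha11}. What we add is to keep this identity term by term and sum it by parts.

\subsection{Organization of the Paper}

Section~\ref{sec:model} describes the algorithms and summarizes the results. Section~\ref{sec:mf} sets up the mean-field equations and solves them, and Section~\ref{sec:end} concludes. The Appendix rules out other solutions.

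\section{System Model and Main Results}
\label{sec:model}

\subsection{Distributed JIQ Algorithm}

There are $N$ servers and $M$ schedulers. We write $r=N/M$ and fix a load $\lambda\in(0,1)$. All random choices below are uniform.
\begin{itemize}
\item \emph{Task arrivals}: A Poisson stream of rate $\lambda N$ is split at random among the schedulers.
\item \emph{Schedulers}: A scheduler passes each task to a random member of its I-queue. If there is none, it picks one of the $N$ servers at random.
\item \emph{Servers}: Buffers are unlimited, and tasks are served in arrival order with independent exponential service times of mean one. On becoming idle, a server enters a random I-queue. It is deleted from that I-queue as soon as it receives a task from any scheduler.
\end{itemize}

\subsection{Distributed JIQ-Po$d$ Algorithm}

This variant, proposed in \cite{WFC}, changes one rule. A scheduler whose I-queue is empty samples $d\ge2$ servers and uses one with the fewest tasks, breaking ties at random.

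\subsection{Main Results}

For every $r>0$ and $\lambda\in(0,1)$, the mean-field model of each algorithm has exactly one stationary distribution. Table~\ref{tab:main} lists the resulting fraction $\hat s_i$ of servers with at least $i\ge1$ tasks and the expected response time. In both cases $\hat p_0$ is the root of equation \eqref{eq:root}, taken with the parameters in the first row.

\begin{table}[ht]
\centering
\caption{Stationary quantities in the mean-field model.}
\label{tab:main}
\begin{tabular}{@{}lcc@{}}
\toprule
& JIQ & JIQ-Po$d$\\
\midrule
Parameters in \eqref{eq:root} & $(r,\lambda)$
& $\bigl(r\frac{1-\lambda}{1-\lambda^d},\lambda^d\bigr)$\\
\addlinespace
Tail $\hat s_i$ & $\lambda^i\hat p_0^{\,i-1}$
& $\lambda^{\frac{d^i-1}{d-1}}\hat p_0^{\frac{d^{i-1}-1}{d-1}}$\\
\addlinespace
Response time & $1/(1-\lambda\hat p_0)$
& $1+\hat p_0\sum_{i\ge1}\hat s_i^{\,d}$\\
\bottomrule
\end{tabular}
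\end{table}

\section{Mean-Field Analysis}
\label{sec:mf}

As in \cite{WFC}, the large-system limit is described by the mean-field model, which treats the servers as independent and identically distributed when $N,M\to\infty$ with $r$ fixed. This description is assumed, both there and here, rather than derived from the finite system.

A server is in state $i\ge1$ if it holds $i$ tasks, and in state $(0,j)$, $j\ge1$, if it is idle in an I-queue of size $j$. Such an I-queue accounts for $j$ servers. Hence a probability distribution $\mathbf q$ on the server states determines the fractions $p_j$ of I-queues of each size:
\begin{equation}\label{eq:p}
p_j=\frac{r\,q_{(0,j)}}{j}\quad(j\ge1),\qquad
p_0=1-\sum_{j\ge1}p_j.
\end{equation}
The transition rates of a server, given below, depend on $\mathbf q$. We call $\mathbf q$ \emph{stationary} if $p_0\ge0$ and, under these rates, the probability flows into and out of every state are equal.

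\subsection{The Stationary Distribution Under JIQ}

Each server receives tasks at rate $\lambda p_0$ from schedulers with empty I-queues. An I-queue gains members at rate $rq_1$. When it has $j$ members, its scheduler sends tasks to each of them at rate $\lambda r/j$. This gives the rates of \cite{WFC}:
\[
\begin{array}{lcc}
\text{transition}&\text{rate}&\text{reverse rate}\\ \hline
i-1\to i&\lambda p_0&1\\
1\to(0,j)&p_{j-1}&\lambda(p_0+\frac rj)\\
(0,j-1)\to(0,j)&rq_1&(j-1)\lambda(p_0+\frac rj)
\end{array}
\]
The rows apply for $i\ge2$, $j\ge1$ and $j\ge2$, respectively. By \eqref{eq:p}, the net flows along them are $E_i$, $D_j$ and $(j-1)D_j$, where
\begin{equation}\label{eq:flows}
\begin{aligned}
E_i&=\lambda p_0q_{i-1}-q_i,\\
D_j&=q_1p_{j-1}-\lambda(1+jp_0/r)\,p_j.
\end{aligned}
\end{equation}
Local balance means that all $E_i$ and $D_j$ vanish.

For $p\in[0,1]$ and $i\ge0$, define
\[
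g_i(p)=p\prod_{j=1}^{i}\frac{r(1-\lambda p)}{r+jp},
\]
with empty products equal to one. We can now state Theorem~2 of \cite{WFC}.

\begin{theorem}\label{thm:main}
Let $r>0$ and $0<\lambda<1$. The equation
\begin{equation}\label{eq:root}
f(p):=\sum_{i\ge0}g_i(p)=1
\end{equation}
has exactly one solution $\hat p_0$ in $[0,1]$, and $0<\hat p_0<1$. The mean-field model of JIQ has the unique stationary distribution
\[
\hat q_{(0,i)}=\frac ir\,g_i(\hat p_0),\quad
\hat q_i=\lambda^i\hat p_0^{\,i-1}(1-\lambda\hat p_0),\quad i\ge1.
\]
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: the root.} For $i\ge0$, put
\[
t_i(p)=\prod_{j=0}^{i-1}\frac{r(1-\lambda p)}{r+jp},
\qquad a_i=\frac1{\lambda+i/r}.
\]
Comparing the two products shows that $g_i=rp\,t_i/(r+ip)$. Therefore
\begin{equation}\label{eq:tele}
t_i-t_{i+1}=\frac{(r\lambda+i)p}{r+ip}\,t_i
=\Bigl(\lambda+\frac ir\Bigr)g_i.
\end{equation}
Thus $f=\sum_{i\ge0}a_i(t_i-t_{i+1})$. Substitute $a_i=\sum_{k>i}(a_{k-1}-a_k)$ and exchange the two sums, whose terms are nonnegative. Since $t_0=1$, we get
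\begin{equation}\label{eq:key}
f(p)=\sum_{k\ge1}(a_{k-1}-a_k)\bigl(1-t_k(p)\bigr).
\end{equation}
On $[0,1]$, every factor of $t_k$ is continuous and strictly decreasing, with values in $(0,1]$. The weights $a_{k-1}-a_k$ are positive constants with sum $1/\lambda$. So \eqref{eq:key} converges uniformly, and $f$ is continuous and strictly increasing on $[0,1]$. As $f(0)=0$ and $f(1)>g_0(1)=1$, there is exactly one root, and it lies in $(0,1)$.

\emph{Step 2: the distribution.} Take $p=\hat p_0$. Then $t_i\le(1-\lambda p)^i\to0$, so summing \eqref{eq:tele} gives
\begin{equation}\label{eq:mass}
\sum_{i\ge1}\frac ir\,g_i(\hat p_0)=1-\lambda f(\hat p_0)=1-\lambda.
\end{equation}
The geometric series $\sum_{i\ge1}\hat q_i$ equals $\lambda$, so $\hat{\mathbf q}$ is a probability distribution. By \eqref{eq:p} and \eqref{eq:root}, its I-queue fractions are $p_j=g_j(\hat p_0)$ for all $j\ge0$; in particular $p_0=\hat p_0$. Hence $E_i=0$. Since $\hat q_1=\lambda(1-\lambda p)$, the equation $D_j=0$ reads
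\[
(r+jp)\,g_j=r(1-\lambda p)\,g_{j-1},
\]
which holds by the definition of $g_j$. So $\hat{\mathbf q}$ satisfies local balance and is stationary.

These two steps replace the whole proof of the theorem in \cite{WFC}. Part~A of the Appendix adds the direct check that no other distribution is stationary.
\end{IEEEproof}

\begin{remark}
Identity \eqref{eq:key} has a probabilistic meaning. For $p>0$, toss independent coins numbered $0,1,2,\dots$, where coin $j$ shows tails with probability $r(1-\lambda p)/(r+jp)$. Let $K$ be the number of tails before the first head. Then $t_i=\Pr(K\ge i)$, and \eqref{eq:tele} says that
\[
f(p)=\mathbb E\Bigl[\frac1{\lambda+K/r}\Bigr].
\]
Raising $p$ makes every coin more likely to show heads, so the first head comes sooner and $f$ grows.
\end{remark}

The delay formulas of \cite{WFC} follow at once.

\begin{corollary}\label{cor:delay}
In the stationary mean-field model of JIQ, $\hat s_i=\lambda^i\hat p_0^{\,i-1}$ for $i\ge1$, and the expected response time is $1/(1-\lambda\hat p_0)$.
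\end{corollary}

\begin{IEEEproof}
The first claim is a geometric sum. An arriving task has at least $i\ge1$ tasks ahead of it with probability $\hat p_0\hat s_i=(\lambda\hat p_0)^i$. Each of those tasks, and the task itself, needs one unit of time on average. The total is $1+\sum_{i\ge1}(\lambda\hat p_0)^i$.
\end{IEEEproof}

\subsection{The Stationary Distribution Under JIQ-Po$d$}

Write $s_i=\sum_{k\ge i}q_k$ and $c(x)=1+x+\dots+x^{d-1}$. The best of $d$ sampled servers has at least $i$ tasks with probability $s_i^d$. The flow from $i-1$ to $i$ is therefore $\lambda p_0(s_{i-1}^d-s_i^d)$. Since $1-s_1^d=c(s_1)(1-s_1)$, an idle server receives tasks from schedulers with empty I-queues at rate $\lambda p_0c(s_1)$. The net flows are again $E_i$, $D_j$ and $(j-1)D_j$, now with
\begin{equation}\label{eq:flowsd}
\begin{aligned}
E_i&=\lambda p_0(s_{i-1}^d-s_i^d)-q_i,\\
D_j&=q_1p_{j-1}-\lambda\bigl(1+jp_0c(s_1)/r\bigr)p_j.
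\end{aligned}
\end{equation}

\begin{theorem}\label{thm:pod}
Let $r>0$, $0<\lambda<1$ and let $d\ge2$ be an integer. Let $\tilde g_i$ and $\tilde f$ denote $g_i$ and $f$ with $(r,\lambda)$ replaced by $(r/c(\lambda),\lambda^d)$. Then $\tilde f(p)=1$ has exactly one solution $\hat p_0$ in $[0,1]$, and $0<\hat p_0<1$. The mean-field model of JIQ-Po$d$ has the unique stationary distribution
\[
\hat q_{(0,i)}=\frac ir\,\tilde g_i(\hat p_0),\quad
\hat q_i=\hat s_i-\hat s_{i+1},\quad i\ge1,
\]
where $\hat s_1=\lambda$ and $\hat s_{i+1}=\lambda\hat p_0\hat s_i^{\,d}$.
\end{theorem}

\begin{IEEEproof}
Step~1 above, with the new parameters, gives the root. By \eqref{eq:mass} with these parameters, the idle states have mass $(1-\lambda^d)/c(\lambda)=1-\lambda$. The $\hat s_i$ decrease to zero, so the busy states have mass $\lambda$. As before, $p_j=\tilde g_j(\hat p_0)$ for all $j\ge0$. The recursion for $\hat s_i$ gives $E_i=0$. Since $\hat q_1=\lambda(1-\lambda^d\hat p_0)$, the definition of $\tilde g_j$ gives $D_j=0$. Uniqueness is shown in Part~B of the Appendix.
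\end{IEEEproof}

Solving the recursion gives the tail in Table~\ref{tab:main}. The response time follows as in Corollary~\ref{cor:delay}, with $\hat p_0\hat s_i^{\,d}$ in place of $\hat p_0\hat s_i$.

\begin{remark}
Theorem~\ref{thm:pod} is Theorem~3 of \cite{WFC} with one correction. The arXiv version defines $\hat p_0$ there by repeating the JIQ equation $f(p)=1$, evidently a misprint for $\tilde f(p)=1$.
\end{remark}

\section{Conclusions}
\label{sec:end}

The series that determines the fraction of empty I-queues becomes termwise increasing after one summation by parts. This gives an elementary proof of the mean-field stationary distributions of JIQ and JIQ-Po$d$ for all $r>0$ and $0<\lambda<1$. Convergence of the finite systems to these distributions is a separate question, which we have not addressed.

\appendix

\subsection{Uniqueness in Theorem~\ref{thm:main}}

Let $\mathbf q$ be stationary. Balance at state $i\ge2$ gives $E_i=E_{i+1}$. Balance at $(0,j)$ gives $D_j+(j-1)D_j=jD_{j+1}$, that is, $D_j=D_{j+1}$. Both sequences tend to zero, because $q_i$, $p_j$ and $jp_j=rq_{(0,j)}$ are summable. So all $E_i$ and $D_j$ vanish.

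Put $s=\sum_{i\ge1}q_i$. Summing each line of \eqref{eq:flows} gives
\[
s-q_1=\lambda p_0s,\qquad
q_1=\lambda(1-p_0)+\lambda p_0(1-s).
\]
Adding these yields $s=\lambda$, and hence $q_1=\lambda(1-\lambda p_0)$. The equations $D_j=0$ now force $p_j=g_j(p_0)$. Thus $f(p_0)=1$ with $p_0\in[0,1]$, so $p_0=\hat p_0$. Together with $E_i=0$, this gives $\mathbf q=\hat{\mathbf q}$.

\subsection{Uniqueness in Theorem~\ref{thm:pod}}

The first paragraph of Part~A applies unchanged, so all the flows in \eqref{eq:flowsd} vanish. Summing $E_k$ over $k>i$ gives $s_{i+1}=\lambda p_0s_i^d$ for $i\ge1$. Summing the $D_j$ gives
\[
q_1=\lambda(1-p_0)+\lambda p_0(1-s_1^d)=\lambda-s_2.
\]
Hence $s_1=\lambda$ and $q_1=\lambda(1-\lambda^dp_0)$. The equations $D_j=0$ force $p_j=\tilde g_j(p_0)$, so $\tilde f(p_0)=1$. It follows that $p_0=\hat p_0$ and $\mathbf q=\hat{\mathbf q}$.

\end{document}
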